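# Local cutsets in balanced matrices and the composition of linear balanced matrices

Claude

*Autonomous unpublished manuscript*

A (0, 1) matrix is balanced when its bipartite graph has no chordless cycle of length 2 modulo 4, and linear when that graph has no cycle of length four. Conforti and Rao proved that the graph of a linear balanced matrix has a star cutset unless all its cycles have length 0 modulo 4.

We strengthen their theorem in two ways. First we remove linearity. In any balanced graph, if a cycle has a unique chord and the chord cuts off no cycle of length four, then the two halves of the cycle are separated by one end of the chord, its neighbors, and nodes sharing two neighbors with it.

We then prove a converse. At a node whose neighbors lie on no cycle of length four, we determine exactly when balanced blocks combine into a balanced graph. This yields a construction of precisely the linear balanced matrices, and an $O(n^3)$ test of balancedness for linear matrices with $n$ rows and columns in all.

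*Key words:* Balanced matrices, star cutsets, decomposition, composition, recognition.

## 1. Introduction

### 1.1. The main results and their implications

All graphs are finite, simple and bipartite. We call a cycle *odd* or *even* according as its length is 2 or 0 modulo 4. A *hole* is a chordless cycle, and a $k$-hole is one of length $k$. A graph is *balanced* if it has no odd hole, and *linear* if it has no 4-hole. We write $N(x)$ for the set of neighbors of $x$, and $N[x]=N(x)\cup\{x\}$. If $G-N[x]$ is disconnected, $N[x]$ is a *star cutset*.

Conforti and Rao (1992) proved that every linear balanced graph with an odd cycle has a star cutset. More precisely, if $uv$ is the unique chord of a cycle, then $N[u]$ or $N[v]$ separates the two halves of the cycle. Their theorem excludes 4-holes from the whole graph. It also goes in one direction only, since balanced graphs glued along a star need not form a balanced graph.

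A *mate* of a node $x$ is another node having at least two common neighbors with $x$. Thus $x$ has a mate exactly when it lies on a 4-hole.

**Theorem 1.1.** *Let $G$ be a balanced graph, and let $C$ be a cycle with a unique chord $uv$ such that neither of the two holes formed by $C$ and $uv$ has length four. Then for $x=u$ or $x=v$, deleting $N[x]$ and the mates of $x$ not on $C$ separates the two components of $C-N[x]$.*

*In particular, if neither $u$ nor $v$ lies on a 4-hole, then $N[u]$ or $N[v]$ is a star cutset.*

For linear graphs this is the theorem of Conforti and Rao. Theorem 6.1 is sharper: it deletes only some of the mates, and it covers balanced $(0,\pm1)$ matrices when the chord lies on no 6-hole.

The graph of a matrix has a node for each row and column and an edge for each nonzero entry. If the graph of a balanced matrix contains a cycle as in Theorem 1.1, then the matrix or its transpose can be arranged as

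$$
\left(\begin{array}{c|c|c}
1\ \cdots\ 1&0&0\\ \hline
\text{rows with at least two ones}&*&*\\ \hline
\text{zero or unit rows}&M_1&0\\ \hline
\text{zero or unit rows}&0&M_2
\end{array}\right),
$$

where $M_1$ and $M_2$ each have at least one column. For a linear matrix the second band of rows is empty.

To state the converse, fix a node $v$. The components of $G-N[v]$ are the *pieces* at $v$. The *block* $G_K$ of a piece $K$ is the subgraph induced by $K$, $v$ and the nodes of $N(v)$ with a neighbor in $K$. For $T\subseteq N(v)$, let $I[T]$ be the bipartite graph whose nodes are the pieces and the members of $T$, with $t$ joined to $K$ when $t$ has a neighbor in $K$.

For distinct $r,s,t\in N(v)$, we say that $r$ *splits* $s$ from $t$ if $s$ and $t$ lie in different components of $G-N[r]$. A subset of $N(v)$ is *free* if no member splits two other members.

**Theorem 1.2.** *Let $v$ be a node of a bipartite graph $G$ such that no neighbor of $v$ lies on a 4-hole. Then $G$ is balanced if and only if all blocks at $v$ are balanced and the following conditions hold.*

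**(C1)** *If a chordless path of some $G_K-v$ meets $N(v)$ exactly in its ends $c,d$ and one interior node $t$, then $t$ splits $c$ from $d$.*

**(C2)** *For every free set $T$, the graph $I[T]$ has no odd cycle.*

**Theorem 1.3.** *The linear balanced graphs form the smallest class that contains the linear graphs without odd cycles, and that contains a linear graph $G$ whenever*

(i) *it contains all 2-connected components of $G$, or*

(ii) *$G$ has a star cutset $N[v]$ satisfying* (C1) *and* (C2)*, and the class contains all blocks at $v$.*

*Moreover, one can decide in $O(n^3)$ time whether a linear graph with $n$ nodes is balanced.*

### 1.2. Balanced matrices

Balanced matrices were introduced by Berge (1972), who showed that their packing and covering polytopes are integral. Conforti, Cornuéjols and Vušković (2006) survey the subject.

The general decomposition theorem is due to Conforti, Cornuéjols and Rao (1999). A connected balanced graph containing a cycle with a unique chord has a 2-join or an extended star cutset. The latter is a cutset formed by a complete bipartite subgraph and further neighbors of one of its nodes. Conforti, Cornuéjols, Kapoor and Vušković (2001) treat $(0,\pm1)$ matrices, where 6-joins and one exceptional graph also appear. Chudnovsky and Seymour (2008) obtain cutsets formed by two adjacent nodes and their neighbors. They too work from cycles with a unique chord, distinguished according to whether their holes have length four.

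Theorem 1.1 differs from these results in separating a prescribed cycle by a cutset centered at a single end of its chord, with no join as an alternative. It does not contain the theorem of Conforti, Cornuéjols and Rao, which also covers chords that cut off a 4-hole.

For linear balanced graphs, Aboulker et al. (2014) used decomposition to find nodes of degree at most two. Apollonio and Galluccio (2014) studied the minimal obstructions to balancedness in terms of diamond-free graphs. Yannakakis (1985) gave a construction and a linear time recognition algorithm for graphs without odd cycles, which are the starting graphs in Theorem 1.3. We know of no earlier construction of exactly the linear balanced graphs.

Conforti and Rao (1993) gave a polynomial test of balancedness for linear matrices. The best explicit bound that we know for the problem is the $O(n^9)$ of Zambelli (2005), which holds without linearity.

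Sections 3 to 6 prove Theorem 1.1. As in Conforti and Rao (1992), we first delete two stars and then reduce to one. In place of their analysis of wheels and parachutes, we use parity arguments on the components left by the two stars. Sections 7 and 8 prove Theorems 1.2 and 1.3.

## 2. Definitions and notation

We identify paths, cycles and induced subgraphs with their node sets. The interior of a path $P$ is $P^\circ$. Two sets are *anticomplete* if they are disjoint and no edge joins them; otherwise they *touch*. A node outside a set $F$ is *attached* to $F$ if it has a neighbor in $F$.

An *odd wheel* consists of a hole and a further node with an odd number, at least three, of neighbors in it. A *theta* consists of three chordless paths joining two nonadjacent nodes, with pairwise anticomplete interiors. It is *odd* if these two nodes are on opposite sides of the bipartition.

A graph is *balanceable* if its edges can be given weights $\pm1$ so that every hole has weight divisible by four. Balanced graphs are balanceable. Truemper (1982) showed that a bipartite graph is balanceable if and only if it contains no odd wheel and no odd theta. We use only the easy direction, that these configurations are absent.

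We also use three published results.

**Lemma 2.1** (Conforti and Rao, 1992, Lemma 3.1). *In a linear balanced graph, a shortest odd cycle has exactly one chord.*

**Lemma 2.2** (Yannakakis, 1985). *One can decide in linear time whether a bipartite graph has an odd cycle.*

**Lemma 2.3** (Aboulker et al., 2014, Theorem 4.2). *Every nonempty linear balanceable graph has a node of degree at most two.*

## 3. Segments and rungs

Throughout Sections 3 to 5, *$G$ is balanceable and $uv$ is an edge on no 4-hole and no 6-hole.* Put

$$A=N(u)\setminus\{v\},\qquad B=N(v)\setminus\{u\},\qquad R=V(G)\setminus(N[u]\cup N[v]).$$

There is no edge inside $A\cup B$. Call the side of $u$ *white* and the side of $v$ *black*, so that $A$ is black and $B$ is white. Every statement below has a symmetric form, with $u,A$ and $v,B$ exchanged.

A *segment* is a chordless path with distinct ends in $A\cup B$ and interior in $R$. It goes *through* any set containing its interior. Two nodes of $A\cup B$ attached to a connected set $F\subseteq R$ are joined by a segment through $F$.

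A *rung* is a segment with one end in $A$ and one in $B$. Cycles with unique chord $uv$ correspond to pairs of anticomplete rungs. For such a pair $P_1,P_2$, we denote the ends of $P_1$ by $a\in A$, $c\in B$, and those of $P_2$ by $b\in A$, $d\in B$.

Parts (c) and (d) of the next lemma are forms of the expanded cycle lemma of Conforti and Rao (1992, Lemma 5.1).

**Lemma 3.1.**

(a) *No edge within $R$ joins a node with a neighbor in $A$ to a node with a neighbor in $B$.*

(b) *If $F,F'\subseteq R$ are connected and anticomplete, there are no nodes $e\in A$ and $f\in B$ that are both attached to both $F$ and $F'$.*

(c) *If both ends of a chordless path $W\subseteq R\cup B$ are adjacent to a node $e\in A$, then $|W\cap B|$ is even.*

(d) *A node $e\in A$ has an even number of neighbors on each segment with both ends in $B$.*

(e) *If $P_1,P_2$ are anticomplete rungs, no $ab$-segment has its interior anticomplete to $(P_1\cup P_2)\setminus\{a,b\}$. Hence $a$ and $b$ are not both attached to a component of $R$ containing neither $P_1^\circ$ nor $P_2^\circ$.*

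**Proof.** An edge as in (a) would lie on a 6-hole with $uv$. In (b), the path $e,u,v,f$ and $ef$-rungs through $F$ and $F'$ would form an odd theta.

For (c), cut $W$ at the neighbors of $e$, none of which is in $B$. We may therefore assume that $W$ and $e$ form a hole. If $|W\cap B|$ is odd, then $W\cap B=\{f\}$, as otherwise $v$ is the center of an odd wheel. The hole then consists of two $ef$-rungs, contrary to (b).

For (d), the segment forms a hole with $v$. If $e$ has an odd number of neighbors in this hole, it has exactly one, say $w$. The hole and the path $v,u,e,w$ form an odd theta.

In (e), the segment would form a hole with $P_1$, $P_2$ and $v$, in which $u$ has exactly three neighbors. For the last assertion, (b) shows that neither $c$ nor $d$ could be attached to such a component, so an $ab$-segment through it would be of the excluded kind. □

## 4. A two-star cutset theorem

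In a linear balanced graph, anticomplete rungs go through different components of $R$ (Conforti and Rao, 1992, Theorem 4.1). This can fail in our setting, as Section 9 shows. The next theorem restricts how it fails.

**Theorem 4.1.** *Let $P_1,P_2$ be anticomplete rungs through the same component of $R$. Then one of the pairs $\{a,b\}$, $\{c,d\}$ has a common neighbor in $R$ and is joined by two segments with disjoint interiors.*

**Proof.** Let $Q=q_1,\dots,q_k$ be the interior of a shortest path in $R$ from $P_1^\circ$ to $P_2^\circ$. Only $q_1$ has a neighbor in $P_1^\circ$, and only $q_k$ has one in $P_2^\circ$.

*Claim.* Exactly one of $a,c$ has a neighbor in $Q-q_1$, and exactly one of $b,d$ has a neighbor in $Q-q_k$.

*Proof.* By Lemma 3.1(b), $a$ and $c$ are not both attached to $Q-q_1$. Suppose that neither is.

If $q_1$ has just one neighbor in $P_1$, call it $z$ and put $P=P_1$. Otherwise put $z=q_1$, and let $P$ be the rung obtained from $P_1$ by substituting $q_1$ for the nodes strictly between its first and last neighbors. In both cases $z\in P^\circ$.

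Consider the hole formed by $P,u,v$. A chordless path from $q_1$ to $b$ in $Q\cup P_2^\circ\cup\{b\}$ extends this hole to a theta joining $z$ and $u$. A similar path to $d$ extends it to a theta joining $z$ and $v$. One of these thetas is odd, a contradiction. The second assertion is symmetric, and the claim follows.

In particular $k\ge2$. By symmetry, the two nodes given by the claim are $c$ and $b$, or $a$ and $b$.

*Case 1.* They are $c$ and $b$.

Let $q_r$ be the first neighbor of $b$ in $Q$, and $q_p$ the last neighbor of $c$. Then $r<k$, $p>1$ and $p\ne r$.

If $r<p$, then $q_r$ and $q_p$ are nonadjacent by Lemma 3.1(a). The sets $P_1^\circ\cup\{q_1,\dots,q_r\}$ and $\{q_p,\dots,q_k\}\cup P_2^\circ$ are anticomplete, and $b,c$ are attached to both. This contradicts Lemma 3.1(b).

So $p<r$. Follow $P_1$ from $a$ to the first neighbor of $q_1$, and continue along $Q$. Leaving $Q$ at $q_r$ for $b$ gives an $ab$-segment $S$. Continuing instead to $q_k$, then to its neighbor in $P_2$ closest to $d$, and then along $P_2$ to $d$, gives a rung $S'$.

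Node $c$ has the same neighbors in $S$ and $S'$, among them $q_p$. Their number is even by the symmetric form of Lemma 3.1(d). Since $c$ is also adjacent to $v$, it forms an odd wheel with the hole $S'\cup\{u,v\}$. Thus Case 1 cannot occur.

*Case 2.* They are $a$ and $b$.

By Lemma 3.1(e), $a$ and $b$ are not both attached to $Q^\circ$. By symmetry assume that $a$ is not, so that $a$ is adjacent to $q_k$. Both $a$ and $b$ are attached to each of the disjoint connected sets $P_1^\circ\cup(Q-q_k)$ and $\{q_k\}\cup P_2^\circ$. This gives the two segments.

Let $q_j$ be the last neighbor of $b$ in $Q-q_k$. If neither $q_j$ nor $q_k$ is a common neighbor of $a$ and $b$, then an odd theta joins $b$ and $q_k$. Its paths are $b,q_j,\dots,q_k$, the path $b,u,a,q_k$, and a chordless path with interior in $P_2^\circ$. Hence $a$ and $b$ have a common neighbor in $R$. □

## 5. Rungs in different components

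Note that $R\cup A$ induces $G-N[v]$, and $R\cup B$ induces $G-N[u]$.

**Definition 5.1.** Distinct components $D,D'$ of $R$ form a *bad pair* if there are anticomplete rungs $P_1$ through $D$ and $P_2$ through $D'$, and $D,D'$ lie both in one component of $R\cup A$ and in one component of $R\cup B$.

A *$B$-link* of a bad pair is a shortest path in $R\cup B$ from a node of $B$ attached to $D$ to a node of $B$ attached to $D'$. An *$A$-link* is defined likewise. A link is chordless and avoids $D\cup D'$. Only its first node is attached to $D$, and only its last node to $D'$.

**Lemma 5.2.** *No node is attached to both members of a bad pair.*

**Proof.** By symmetry, suppose that $e\in A$ is attached to $D$ and $D'$. By Lemma 3.1(b), no node of $B$ is attached to both.

Let $Q$ be a $B$-link, from $f$ to $f'$. If $c$ is adjacent to the second node of $Q$, take $f=c$, and make the corresponding choice for $d$ at the other end. Then $c=f$ or $c$ is anticomplete to $Q$, and likewise for $d$ and $f'$.

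Put $h=|Q\cap B|$. Extend $Q$ by the interiors of an $ef$-rung through $D$ and an $ef'$-rung through $D'$. Lemma 3.1(c) shows that $h$ is even.

*Claim.* Some $af$-rung through $D$ contains no neighbor of $b$.

*Proof.* Suppose not. Let $F$ be the component of $D\setminus N(b)$ containing $P_1^\circ$. Then $f$ has no neighbor in $F$, and in particular $f\ne c$. Let $T=t_1,\dots,t_m$ be a shortest path in $D\setminus F$ from a node attached to $F$ to a neighbor of $f$. Then $t_1$ is adjacent to $b$, and $T-t_1$ is anticomplete to $F$.

Suppose that $c$ has a neighbor in $T$, and let $t_i$ be the last one. Since $t_1$ and $c$ are both white, $i\ne1$, and Lemma 3.1(a) gives $i\neq2$. Take a chordless path from $t_1$ to $c$ with interior in $F$. Continue it by $t_i,\dots,t_m$, then by $Q$, and then by the interior of an $f'b$-rung through $D'$. The resulting path is chordless, both its ends are adjacent to $b$, and it has $h+1$ nodes in $B$. This contradicts Lemma 3.1(c).

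So $c$ has no neighbor in $T$, and some $cf$-segment through $F\cup T$ contains all of $T$. By Lemma 3.1(d), $b$ has a neighbor in $T-t_1$. Let $t_j$ be the last one.

The set $T-t_1$ is anticomplete to $(P_1\cup P_2)\setminus\{a,b\}$; here we use that $d$ is not attached to $D$. By Lemma 3.1(e), it contains no neighbor of $a$. Therefore $F\cup\{a,c\}$ is anticomplete to $(T-t_1)\cup\{b,f\}$.

Consider the subgraph induced by $F\cup T\cup\{u,v,a,b,c,f\}$. In it, $P_1$ and $b,t_j,\dots,t_m,f$ are anticomplete rungs through the same component. Yet every $ab$-segment and every $cf$-segment contains $t_1$. This contradicts Theorem 4.1 and proves the claim.

By symmetry, some $bf'$-rung through $D'$ contains no neighbor of $a$. Let $W$ consist of $Q$ and the interiors of these two rungs. It is a chordless path from a neighbor of $a$ to a neighbor of $b$, with $h$ nodes in $B$. No component of $W\setminus B$ contains neighbors of both $a$ and $b$. For the first and last components this holds by the choice of the rungs, and for the others by Lemma 3.1(e).

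Cut $W$ at all neighbors of $a$ or $b$. A resulting subpath whose ends are adjacent to the same one of $a,b$ has an even number of nodes in $B$, by Lemma 3.1(c). Any other subpath meets $B$ and forms a hole with $a,u,b$. Since $v$ is adjacent to $u$ and there is no odd wheel, such a subpath has an odd number of nodes in $B$. The number of subpaths of the second kind is odd. Hence $h$ is odd, a contradiction. □

**Theorem 5.3.** *There is no bad pair. Equivalently, if two anticomplete rungs go through different components of $R$, then $N[u]$ separates $c$ from $d$ or $N[v]$ separates $a$ from $b$.*

**Proof.** Choose a bad pair $D,D'$, with an $A$-link $Q$ and a $B$-link $Q'$, so that the total length of the links is minimum. By Lemma 5.2, every rung through $D$ is anticomplete to every rung through $D'$. We may therefore choose $P_1,P_2$ so that $Q$ runs from $a$ to $b$ and $Q'$ from $c$ to $d$. Each link is a concatenation of segments.

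*Claim.* $Q$ and $Q'$ are anticomplete.

*Proof.* Suppose that they touch. If a node of $A\cup B$ on one link has a neighbor on the other, let $E$ be the component of $R$ containing that neighbor. Otherwise the interiors of a segment of $Q$ and a segment of $Q'$ touch, and we let $E$ be the component containing both. In either case $E\ne D,D'$.

By Lemma 3.1(b) and (e), the nodes among $a,b,c,d$ attached to $E$ form a subset of $\{a,d\}$ or of $\{b,c\}$. Exchanging $D$ and $D'$ if necessary, assume that $b$ and $c$ are not attached to $E$. We first show:

$(*)$ Every rung through $E$ with one end on $Q$ and the other on $Q'$ touches both $\{a\}$ and $\{d\}$.

Indeed, the ends of such a rung differ from $b$ and $c$. If the rung is anticomplete to $d$, then it is anticomplete to $P_2$, and $E,D'$ is a bad pair whose links have smaller total length. If it is anticomplete to $a$, the same holds for $P_1$ and the pair $D,E$. This proves $(*)$.

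*Case 1.* A node $e\in Q\cap A$ has a neighbor on a segment of $Q'$ through $E$.

Follow this segment from its end nearer to $c$ as far as the first neighbor of $e$, and add $e$. This rung omits the last interior node of the segment, which is black. As $Q'$ is chordless, the rung is anticomplete to $d$, contrary to $(*)$.

*Case 2.* A node $f\in Q'\cap B$ has a neighbor on a segment of $Q$ through $E$.

Following this segment from its end nearer to $b$, we obtain in the same way a rung anticomplete to $a$, contrary to $(*)$.

*Case 3.* No node of $A\cup B$ on either link has a neighbor on the other.

Let $S\subseteq Q$ and $S'\subseteq Q'$ be segments through $E$ whose interiors touch. In the direction from $D$ to $D'$, let $S$ run from $e$ to $e'$ and $S'$ from $f$ to $f'$. Let $x$ be the neighbor of $e$ in $S$, and $y$ the neighbor of $f'$ in $S'$. These nodes have different colors, and they are nonadjacent by Lemma 3.1(a).

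Hence $S^\circ$ touches $S'^\circ-y$, or $S^\circ-x$ touches $S'^\circ$. In the first event an $ef$-rung through $S^\circ\cup(S'^\circ-y)$ is anticomplete to $d$. In the second an $e'f'$-rung through $(S^\circ-x)\cup S'^\circ$ is anticomplete to $a$. Both contradict $(*)$, and the claim follows.

Now $P_1\cup Q'\cup P_2\cup Q$ and $P_1\cup Q'\cup P_2\cup\{u\}$ are holes. With $h=|Q'\cap B|\ge2$, node $v$ has $h$ neighbors in the first and $h+1$ in the second. One of them gives an odd wheel. □

## 6. The cutset theorem

We now allow $uv$ to lie on 4-holes.

**Theorem 6.1.** *Let $G$ be balanceable, and let $C$ be a cycle with a unique chord $uv$. Suppose that neither hole formed by $C$ and $uv$ has length four, and that $uv$ lies on no 6-hole. Let $a,b$ be the neighbors of $u$ along $C$, and $c,d$ those of $v$. Put*

$$S_u=N[u]\cup(N(a)\cap N(b))\cup\{f\in N(v)\setminus C: f\text{ is a mate of }u\},$$
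$$S_v=N[v]\cup(N(c)\cap N(d))\cup\{e\in N(u)\setminus C: e\text{ is a mate of }v\}.$$

*Then $S_u$ separates $c$ from $d$, or $S_v$ separates $a$ from $b$.*

**Proof.** Every node outside $C$ that lies on a 4-hole with $uv$ belongs to $S_u\cap S_v$, so we may delete all such nodes. No edge joins $\{a,b\}$ to $\{c,d\}$. Hence $uv$ now lies on no 4-hole, and Sections 3 to 5 apply. Let $P_1,P_2$ be the rungs of $C$, and put

$$X=(N(a)\cap N(b))\setminus\{u\},\qquad Y=(N(c)\cap N(d))\setminus\{v\}.$$

Both sets lie in $R\setminus C$. If both are empty, Theorems 4.1 and 5.3 give the result. By symmetry we may therefore take a node $q\in X$.

*Claim.* $Y$ is empty.

*Proof.* Suppose that $q'\in Y$. By Lemma 3.1(e), each of $q,q'$ has a neighbor in $P_1^\circ\cup P_2^\circ$. Neither has neighbors in both interiors. Indeed, in $C\cup\{q\}$ every $ab$-segment and every $cd$-segment contains $q$, so Theorem 4.1 excludes this for $q$, and similarly for $q'$. Also $q,q'$ are nonadjacent by Lemma 3.1(a).

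Thus $P_1^\circ\cup P_2^\circ\cup\{q,q'\}$ has two components. One of $a,b$ and one of $c,d$ are attached to both, contrary to Lemma 3.1(b). This proves the claim.

Let $G_0=G-X$ and $G_1=G-(X\setminus\{q\})$. It suffices to show that $N[u]$ separates $c$ from $d$ in $G_0$.

If in $G_1$ the two rungs go through different components, apply Theorem 5.3 to $G_1$. The path $a,q,b$ avoids $N[v]$, so $N[u]$ separates $c$ from $d$ in $G_1$, and hence in $G_0$.

Otherwise Theorem 4.1 and the claim give two $ab$-segments of $G_1$ with disjoint interiors. One avoids $q$, so $N[v]$ does not separate $a$ from $b$ in $G_0$. In $G_0$ the rungs go through different components, again by Theorem 4.1. Theorem 5.3 applied to $G_0$ completes the proof. □

**Proof of Theorem 1.1.** A balanced graph has no 6-hole. For $x\in\{u,v\}$, every node of $S_x\setminus N[x]$ is a mate of $x$ outside $C$. Apply Theorem 6.1. □

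**Remark 6.2.** If the edge $uv$ lies on no 4-hole, then $S_u=N[u]\cup(N(a)\cap N(b))$, and similarly for $S_v$. In this case the separating set is an extended star cutset centered at an end of the chord.

## 7. The composition theorem

In this section no neighbor of $v$ lies on a 4-hole. Consequently neither $v$ nor any neighbor of $v$ has a mate.

**Proof of Theorem 1.2.** *Sufficiency.* Suppose that the blocks are balanced, that (C1) and (C2) hold, and that $H$ is an odd hole. A hole containing $v$, or at most one neighbor of $v$, lies in a block. So $v\notin H$, and $T=H\cap N(v)$ cuts $H$ into $k\ge2$ paths. Each path forms with $v$ a hole in a block, and so has length 2 modulo 4. Thus $k$ is odd and $k\ge3$.

For each $t\in T$, the path $H-N[t]$ contains $T\setminus\{t\}$. Hence $T$ is free. By (C1), two consecutive paths have their interiors in different pieces. Therefore $H$ gives a closed walk of length $2k$ in $I[T]$ with no repeated edge. Its edges can be partitioned into cycles, and one of these is odd. This contradicts (C2).

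*Necessity.* Let $G$ be balanced. Then so are its blocks. A path as in (C1) forms with $v$ a cycle whose unique chord is $tv$. The two neighbors of $t$ on the path lie in $K$, so $N[v]$ does not separate them. By Theorem 1.1, $t$ splits $c$ from $d$. This proves (C1).

Suppose that $T$ is free and that $t_1,K_1,\dots,t_k,K_k,t_1$ is a cycle of $I[T]$ with $k$ odd. Let $S_i$ be a chordless path from $t_i$ to $t_{i+1}$ with interior in $K_i$, indices being taken modulo $k$. Each $S_i$ forms a hole with $v$ and so has length 2 modulo 4. The union of these paths is an odd cycle. Let $G'$ be the subgraph it induces.

Every cycle of $G'$ meets $T$, so $G'$ is linear. By Lemma 2.1 it contains a cycle $C$ with a unique chord. Each end of the chord has degree at least three in $G'$, and hence belongs to $T$ or has a neighbor in $T$. Since the ends are on opposite sides, the chord is $tw$ with $t\in T$ and $w$ in a piece.

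Each of the two holes formed by $C$ and $tw$ contains a node of $T\setminus\{t\}$. Otherwise $t$ has two neighbors in some $S_i^\circ$, and so is not an end of $S_i$. Shortcutting $S_i$ through $t$, from the first neighbor of $t$ to the last, gives a path as in (C1). Then $t$ splits $t_i$ from $t_{i+1}$, although $T$ is free.

Choose such nodes $s,s'$, one on each hole, and apply Theorem 1.1 to $C$. The outcome $x=t$ is impossible, since $t$ has no mate and does not split $s$ from $s'$. The outcome $x=w$ is also impossible: as $v$ lies on no 4-hole, the path $s,v,s'$ avoids $N[w]$ and all mates of $w$. This proves (C2). □

There may be exponentially many free sets. We next show that a few of them suffice. For the rest of this section assume that $G-v$ is connected, let $\delta$ denote distance in $G-v$, and put $I=I[N(v)]$.

**Lemma 7.1.** *Suppose that $r$ splits $s$ from $t$. Then:*

(a) *$t$ does not split $s$ from $r$;*

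(b) *if $t$ splits $s$ from $s'$, then $r$ splits $s$ from $s'$;*

(c) *every $st$-path of $I$ contains a piece to which $r$ is attached;*

(d) *$\delta(r,t)<\delta(s,t)$.*

**Proof.** A shortest $st$-path of $G-v$ contains a neighbor $w$ of $r$. Since $r$ has no mate, $w$ is adjacent to neither $s$ nor $t$. The subpath from $s$ to $w$ therefore has length at least three, which gives (d). This subpath, followed by $r$, avoids $N[t]$, which gives (a).

In (b), part (a) shows that $r\ne s'$ and that $t$ splits $s'$ from $r$. By (a) again, $r$ does not split $s'$ from $t$. So it splits $s$ from $s'$.

A path violating (c) would avoid $r$ and yield a connected subgraph of $G-N[r]$ containing $s$ and $t$. □

For $t\in N(v)$, let $Z(t)$ be the set of nodes of $N(v)\setminus\{t\}$ that no node splits from $t$. For a component $L$ of $G-N[t]$, put $Z(t,L)=(Z(t)\cap L)\cup\{t\}$.

**Theorem 7.2.** *If $G-v$ is connected, then* (C2) *holds if and only if none of the graphs $I[Z(t)]$ and $I[Z(t,L)]$ has an odd cycle.*

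**Proof.** No node other than $t$ splits two members of $Z(t)\cup\{t\}$. Hence all the sets in question are free, and the condition is necessary.

Conversely, assume the condition and suppose that (C2) fails. A *splitter* of a set $T\subseteq N(v)$ is a node that splits two members of $T$. Choose an odd cycle $\Gamma$ of $I$ such that $T=\Gamma\cap N(v)$ is free and has as few splitters as possible. A set without splitters lies in some $Z(t,L)$. So $T$ has a splitter $t$, and $t\notin T$.

Let $K_1,\dots,K_m$, in cyclic order, be the pieces on $\Gamma$ whose two neighbors on $\Gamma$ are split by $t$. Then $m\ge2$, and $t$ is attached to each $K_i$ by Lemma 7.1(c). Let $\Gamma_i$ be the subpath of $\Gamma$ from $K_i$ to $K_{i+1}$. The set $T_i=\Gamma_i\cap T$ lies in one component $L_i$ of $G-N[t]$, and $L_i\ne L_{i+1}$.

*Claim 1.* $m$ is odd.

*Proof.* By Lemma 7.1(b), every splitter of $T_i\cup\{t\}$ is a splitter of $T$, and it differs from $t$. Thus $T_i\cup\{t\}$ is free and has fewer splitters than $T$. The cycle formed by $\Gamma_i$ and $t$ is therefore even. So every $\Gamma_i$ has length 2 modulo 4, and the claim follows.

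Consider the bipartite graph that joins a piece $K$ to a component $L$ of $G-N[t]$ when a node of $N(v)\cap L$ is attached to $K$. In this graph $K_1,L_1,\dots,K_m,L_m,K_1$ is a closed walk without repeated edges. By Claim 1 it contains an odd cycle. We keep only that cycle and renumber. Now $m$ is odd, the $K_i$ are distinct, and so are the $L_i$.

*Claim 2.* For each $i$ there is a path $\Pi_i$ from $K_i$ to $K_{i+1}$ in $I[Z(t)\cap L_i]$.

*Proof.* Since $L_i$ is connected and avoids $v$, there is a walk from $K_i$ to $K_{i+1}$ in $I[N(v)\cap L_i]$. Choose one, $\Pi_i$, that minimizes the sum of $\delta(s,t)$ over its nodes $s\in N(v)$, counted with multiplicity. It is a path.

Suppose that some $r$ splits one of these nodes $s$ from $t$. By Lemma 7.1(a), $r\in L_i$. Both ends of $\Pi_i$ are adjacent to $t$ in $I$. So, by Lemma 7.1(c), $r$ is attached to a piece of $\Pi_i$ on each side of $s$. Substituting $r$ for everything between these two pieces lowers the sum, by Lemma 7.1(d). This contradiction proves the claim.

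If $t$ is attached to two distinct pieces of $\Pi_i$, the subpath between them forms with $t$ a cycle of $I[Z(t,L_i)]$. That subpath therefore has length 2 modulo 4. It follows that $\Pi_i$ has length 2 modulo 4, and that $t$ is attached to no interior piece of $\Pi_i$.

By Lemma 7.1(c), $t$ is attached to any piece lying on two of the paths $\Pi_i$. Hence these paths meet only at their ends. Their union is an odd cycle of $I[Z(t)]$, a contradiction. □

## 8. Construction and recognition of linear balanced graphs

**Lemma 8.1.** *Let $G$ be a 2-connected linear graph with $n$ nodes and $O(n)$ edges, whose blocks at $v$ are balanced. Then* (C1) *and* (C2) *can be tested in $O(n^2)$ time.*

**Proof.** First compute the components of $G-N[t]$, and the resulting partition of $N(v)\setminus\{t\}$, for every $t\in N(v)$. This takes $O(n^2)$ time.

*Condition* (C1). Fix a piece $K$ and a node $t$ attached to it. Call the components of $G_K-N[t]$ *regions*. For distinct $a,b\in N(t)\cap K$, let $\mathcal R(a,b)$ be the set of regions containing a path that runs from a neighbor of $a$ to a node of $N(v)$ and avoids $N(b)$.

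Condition (C1) fails for $K$ and $t$ if and only if, for some $a,b$, two distinct regions, one in $\mathcal R(a,b)$ and one in $\mathcal R(b,a)$, lie in the same component of $G-N[t]$. Indeed, given such regions, shortest paths of the stated kind combine with $a,t,b$ into a path violating (C1). Conversely, Theorem 1.2 applied to the balanced graph $G_K$ shows that the ends of a violating path lie in distinct regions. These regions qualify, with $a,b$ the neighbors of $t$ on the path.

For fixed $t$ and $b$, one graph search finds all the lists $\mathcal R(a,b)$. Each has at most $\deg a$ members. The two lists for a pair $a,b$ can be compared in $O(\deg a+\deg b)$ time. So the work for $t$ is $O(n\deg t)$, and the total is $O(n^2)$.

*Condition* (C2). Fix $t$. Every $s\in N(v)\setminus(Z(t)\cup\{t\})$ is split from $t$ by exactly one member of $Z(t)$. For existence, take $r$ splitting $s$ from $t$ with $\delta(r,t)$ minimum; then $r\in Z(t)$ by Lemma 7.1(b) and (d). If two members $r,r'$ of $Z(t)$ split $s$ from $t$, each would split $s$ from the other, contrary to Lemma 7.1(a).

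Scan $N(v)\setminus\{t\}$ in order of increasing $\delta(\cdot,t)$. On reaching an unmarked node $r$, put it in $Z(t)$ and mark the nodes it splits from $t$. By the preceding paragraph and Lemma 7.1(d), this finds $Z(t)$ and marks no node twice. It takes $O(n)$ time.

Isolated nodes aside, the graphs $I[Z(t)]$ and $I[Z(t,L)]$ for this $t$ have total size $O(n)$, if in $I[Z(t,L)]$ we omit the pieces adjacent only to $t$. By Lemma 2.2 they can be tested for odd cycles in $O(n)$ time. Repeating this for every $t$ decides (C2), by Theorem 7.2. □

**Proof of Theorem 1.3.** Every hole lies in a 2-connected component, so rule (i) preserves balancedness. Rule (ii) preserves it by Theorem 1.2.

Conversely, a linear balanced graph with an odd cycle has a star cutset $N[v]$, by Lemma 2.1 and Theorem 1.1. Its blocks at $v$ are smaller linear balanced graphs, and (C1) and (C2) hold by Theorem 1.2. The first assertion follows by induction.

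For the algorithm, first check that repeated deletion of nodes of degree at most two exhausts the graph. If it does not, reject, by Lemma 2.3. Otherwise every subgraph with $p$ nodes has at most $2p$ edges. Then treat each 2-connected component $H$ that contains a cycle as follows.

1. If $H$ has no odd cycle, accept it.
2. Otherwise look for $v$ such that $H-N[v]$ is disconnected. If there is none, reject.
3. Recursively test the 2-connected components, containing a cycle, of all blocks of $H$ at $v$. If one is rejected, reject.
4. Accept $H$ if and only if (C1) and (C2) hold at $v$.

Correctness follows from the first part of the proof and Theorem 1.2. Apart from recursion, a call takes $O(n^2)$ time, by Lemmas 2.2 and 8.1.

To count the calls, let $\mu(H)=|E(H)|-|V(H)|+1$. If $e_K$ edges have an end in the piece $K$, then its block satisfies $\mu(H_K)=e_K-|K|$. Hence $\mu(H)=\sum_K\mu(H_K)$. The quantity $\mu$ is also additive over 2-connected components.

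Since $H$ is 2-connected, at least two nodes are attached to each piece, so each block contains a cycle. A call reaching step 3 thus has at least two subproblems, whose values of $\mu$ are positive and sum to $\mu(H)$. There are therefore $O(n)$ calls, and the running time is $O(n^3)$. □

## 9. Concluding remarks and a question

The mates cannot be omitted from Theorem 1.1, even when one end of the chord lies on no 4-hole. Take a path through nodes $a,z,v,w,b$, in this order, whose four subpaths have lengths $2,4,4,2$. Add nodes $p,u,q$, each adjacent to $a$ and $b$, the edges $pz,uv,qw$, and a new path of length two from $p$ to $q$.

The holes containing both $a$ and $b$ have length 4. Those containing $a$ but not $b$ have lengths $4,4,8,8,8,12,12$, and symmetrically for $b$. The one remaining hole has length 12. So the graph is balanced. The first path forms with $u$ a cycle whose unique chord is $uv$, and $v$ lies on no 4-hole. Yet neither $N[u]$ nor $N[v]$ separates the two halves of this cycle.

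The assumption on the two holes is also needed. In $K_{3,3}$, fix an edge and replace each of the four edges adjacent to it by a path of length three. All holes of the resulting graph have length 4 or 8. An edge $uv$ of its 4-hole is the unique chord of a cycle containing the mates of $u$ and $v$, but neither $N[u]$ nor $N[v]$ is a cutset.

Our construction and algorithm apply only to linear (0, 1) matrices. A step toward the general case would be to extend Remark 6.2 to chords that lie on 4-holes.

**Question.** Under the hypotheses of Theorem 1.1, are the two components of $C-(N[u]\cup N[v])$ always separated by an extended star cutset centered at $u$ or $v$?

## References

P. Aboulker, M. Radovanović, N. Trotignon, T. Trunck and K. Vušković, "Linear balanceable and subcubic balanceable graphs," *Journal of Graph Theory* 75 (2014) 150–166; arXiv:1309.1961.

N. Apollonio and A. Galluccio, "Minimally unbalanced diamond-free graphs and Dyck-paths," arXiv:1406.6494 (2014).

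C. Berge, "Balanced matrices," *Mathematical Programming* 2 (1972) 19–31.

M. Chudnovsky and P. Seymour, "Solution of three problems of Cornuéjols," *Journal of Combinatorial Theory B* 98 (2008) 116–135.

M. Conforti, G. Cornuéjols, A. Kapoor and K. Vušković, "Balanced 0, ±1 matrices. I. Decomposition," *Journal of Combinatorial Theory B* 81 (2001) 243–274.

M. Conforti, G. Cornuéjols and M.R. Rao, "Decomposition of balanced matrices," *Journal of Combinatorial Theory B* 77 (1999) 292–406.

M. Conforti, G. Cornuéjols and K. Vušković, "Balanced matrices," *Discrete Mathematics* 306 (2006) 2411–2437.

M. Conforti and M.R. Rao, "Structural properties and decomposition of linear balanced matrices," *Mathematical Programming* 55 (1992) 129–168.

M. Conforti and M.R. Rao, "Testing balancedness and perfection of linear matrices," *Mathematical Programming* 61 (1993) 1–18.

K. Truemper, "Alpha-balanced graphs and matrices and GF(3)-representability of matroids," *Journal of Combinatorial Theory B* 32 (1982) 112–139.

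M. Yannakakis, "On a class of totally unimodular matrices," *Mathematics of Operations Research* 10 (1985) 280–304.

G. Zambelli, "A polynomial recognition algorithm for balanced matrices," *Journal of Combinatorial Theory B* 95 (2005) 49–67.
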